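# Nearest Neighbors Query Performance for Stable Workloads: Sharp Contrast Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaft, Goldstein and Beyer [1] showed that a convex index must fetch all the data when nearest neighbor queries lose their contrast. This report asks the converse question. How much contrast guarantees, for every distribution and dimension, that some index answers exact queries while fetching a vanishing fraction of the data?

We assume that data and queries are independent samples of one distribution, and that almost all data points are more than $c$ times as far from the query as its nearest neighbor. The data are stored without replication in pages of $B\ge2$ points. For the Euclidean metric, the sharp threshold for $c$ is $\sqrt{2B/(B+1)}$ when pages are summarized by arbitrary convex regions. For balls it solves $c-1/c=\sqrt{2-2/B}$, and so stays below $1.932$. For axis-parallel boxes it is $(1+o(1))\sqrt{B/\ln B}$ as $B\to\infty$. For convex regions in $\ell_p$, $1\le p<\infty$, it tends to $2^{\max(1/p,\,1-1/p)}$.

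As in [1], performance is measured by the number of points fetched. Our indexes may depend on the distribution, and we do not bound the time needed to build them.

## 1 Stable Workloads

This section fixes terminology and recalls earlier results without proof. Distances are Euclidean until Section 7.

**Definition 1** *A **workload** consists of a Borel probability measure $\mu$ on some $\mathbb R^k$ and an integer $n\ge2$. The data points $P_1,\dots,P_n$ and the query $Q$ are independent samples of $\mu$, and $\mathrm{DMIN}=\min_i|P_i-Q|$.*

Beyer et al. [2] gave broad conditions under which, for fixed $n$, the ratio $\max_i|P_i-Q|/\mathrm{DMIN}$ tends to 1 in probability along a sequence of workloads. For such a sequence, [1] shows that the hypothesis of the following theorem holds with probability tending to 1.

**Theorem 1 ([1])** *Suppose the largest distance between two of the points $Q,P_1,\dots,P_n$ is at most $\sqrt5/2$ times the smallest. Then every convex set containing two data points comes within $\mathrm{DMIN}$ of $Q$.*

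We study the opposite situation.

**Definition 2** *For $c>1$ let*
$$\sigma_c=P\big[\,|P_1-Q|\le c\cdot\mathrm{DMIN}\,\big].$$
*A sequence of workloads is **$c$-stable** if $\sigma_c\to0$.*

Thus $\sigma_c$ is the expected fraction of the data within $c\cdot\mathrm{DMIN}$ of the query. Since $\sigma_c\ge1/n$, stability forces $n\to\infty$. We assume nothing else about $\mu$, $k$ or $n$.

The negative direction was developed further by Shaft and Ramakrishnan [3], by Pestov [4] for metric indexes, and by Bazzani and Dasgupta [5] for k-d trees. Durrant and Kabán [6] proved a converse to [2], which concerns distances rather than indexes.

Positive results for such structures have used extra assumptions or allowed errors. They assume clusters [7] or a bounded expansion rate [8], or they replicate data and accept some wrong answers [9]. Dasgupta and Sinha [10] bound the failure probability of randomized trees in terms of the average of $\mathrm{DMIN}/|P_i-Q|$, which does not vanish at constant contrast. To our knowledge, the thresholds below have not been determined before.

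## 2 Paged Index Structures

An *index with page size $B$* works as follows:

- The data points are partitioned into pages of $B$ points. One page may be smaller.
- Each page has a closed convex *region* that contains it. Pages and regions may depend on $\mu$ and on the data, but not on $Q$.
- A page is *fetched* if its region is within $\mathrm{DMIN}$ of $Q$.

These are the pages read by best-first search [11], which always finds the nearest neighbor. The *cost* of the index is the expected fraction of data points lying in fetched pages. Examining the regions is not charged, except in Corollary 1. Our lower bounds concern this model only, and say nothing about hashing methods.

**Definition 3** *For a class of regions and a page size $B$, the **threshold** is the infimum of all $c>1$ such that every $c$-stable sequence has indexes whose cost tends to 0.*

Sections 4–6 determine the following thresholds.

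| Regions | Threshold | As $B\to\infty$ |
|---|---|---|
| All convex sets | $\sqrt{2B/(B+1)}$ | $\sqrt2$ |
| Balls | $\sqrt{\frac{B-1}{2B}}+\sqrt{\frac{3B-1}{2B}}$ | $(\sqrt2+\sqrt6)/2$ |
| Axis-parallel boxes | $(1+o(1))\sqrt{B/\ln B}$ | $\infty$ |

For $B=2$ the first threshold is $2/\sqrt3\approx1.155$, only slightly above the constant $\sqrt5/2\approx1.118$ of Theorem 1. The second is then the golden ratio.

## 3 Lemmas on Arbitrary Distributions

Sets of data points are counted with multiplicity, and *mass* means $\mu$-measure. For $0<\delta<1$ let $D(x)$ be the least radius of a closed ball around $x$ with mass at least $\delta$. The function $D$ is 1-Lipschitz, and
$$\mu\{y:|y-x|<D(x)\}\le\delta\le\mu\{y:|y-x|\le D(x)\}.\tag{1}$$
When a workload and $c$ are given, we take $\delta=\sqrt{\sigma_c}$. Only small $\delta$ will matter.

**Lemma 1** *Let $\pi(x)=\mu\{y:c|y-x|<D(x)\}$. Then $\mathbf E[(1-\pi(Q))^{n-1}]\le\delta$. In particular, $P[c\cdot\mathrm{DMIN}\ge D(Q)]\le\delta$.*

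**Proof** The expectation is the probability that $c|P_i-Q|\ge D(Q)$ for all $i\ge2$. If this happens and also $|P_1-Q|\le D(Q)$, then $|P_1-Q|\le c\cdot\mathrm{DMIN}$. By (1), the expectation is therefore at most $\sigma_c/\delta=\delta$. ■

The next two lemmas use the familiar second-moment argument for spherical codes.

**Lemma 2** *For every point $z$ and every $0<\gamma<1/\sqrt2$, the set $\{x:|x-z|<\gamma D(x)\}$ has mass at most $\delta/(1-2\gamma^2)$.*

**Proof** Take a bounded subset of mass $a>0$, and draw $X,X'$ independently from $\mu$ conditioned on it. By (1),
$$(1-\delta/a)\,\mathbf E D(X)^2\le\mathbf E|X-X'|^2\le2\,\mathbf E|X-z|^2\le2\gamma^2\,\mathbf E D(X)^2 .$$
Since $0<\mathbf ED(X)^2<\infty$, we get $a\le\delta/(1-2\gamma^2)$. ■

**Lemma 3** *For $\theta>0$ there is $G=G(B,\theta)$ such that any $G$ vectors include $B$ with $\langle x_i,x_j\rangle\ge-\theta|x_i||x_j|$ for all $i\ne j$.*

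**Proof** If $s\ge2$ vectors pairwise violate the inequality, then $0\le\big|\sum x_i/|x_i|\big|^2<s-\theta s(s-1)$. So $s<1+1/\theta$, and Ramsey's theorem applies. ■

The next proof adapts the ball-shrinking idea of Andoni and Razenshteyn [12].

**Lemma 4** *Let $0<\eta\le\theta\le1$ and $K=\lceil\eta^{-1}(2/\eta)^{1/\theta^2}\rceil$. Any $K$ points in a ball of radius $r$ in a real Hilbert space include a set $T$ of at least $1/\eta$ points with the following property. If $X$ is uniform on $T$, then for every vector $f$,*
$$P\big[\,|\langle f,X-\mathbf EX\rangle|>3\theta r|f|\,\big]\le\eta .$$

**Proof** Start with all $K$ points and the center $y$ of the ball. Suppose that for some unit vector $u$, more than a fraction $\eta/2$ of the current points satisfy $\langle u,x-y\rangle>\theta r$. Keep only those points and replace $y$ by $y+\theta ru$. Each squared distance to $y$ drops by more than $\theta^2r^2$. So the process stops within $1/\theta^2$ steps, at a set $T$ of the required size.

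Now $P[|\langle u,X-y\rangle|>\theta r]\le\eta$ for every unit $u$, and $|X-y|\le r$. Hence $|\mathbf EX-y|\le\theta r+\eta r\le2\theta r$, and the claim follows. ■

We will form pages by $B$ independent draws from $T$. If $B^2\eta\le1/2$, the draws are distinct with probability at least $1/2$. So if a property fails with probability at most $\varepsilon$ for a random page and $q\sim\mu$, then for some page of $B$ distinct data points it fails on mass at most $2\varepsilon$.

**Lemma 5** *Consider a $c$-stable sequence, and let $1<c'<c$. All but an expected $o(n)$ data points can be divided into $o(n)$ **groups**, each lying in a ball whose radius $r>0$ satisfies $c'r\le D(x)$ for every $x$ in the group.*

**Proof** Let $\alpha=(\ln(1/\delta))^{-1/2}$, so that $\alpha\to0$ and $\delta^\alpha\to0$. Set aside the first $\lceil\alpha(n-1)\rceil$ data points as centers. Assign every other data point $x$, if possible, to a center $y$ with $c|x-y|<D(x)$. By Jensen's inequality and Lemma 1, this fails with probability at most $\mathbf E[(1-\pi(Q))^{\alpha(n-1)}]\le\delta^\alpha$.

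If $x$ is assigned to $y$, then $|D(x)-D(y)|<D(x)/c$. So $D$ is positive on the points assigned to $y$, and varies there by a factor of at most $(c+1)/(c-1)$. Split these points into a bounded number of groups on which $D$ varies by a factor of at most $c/c'$. For each group take $r=\max D/c$. ■

Finally, call a page $\Pi$ with region $Z$ *$\varepsilon$-safe* if $\operatorname{dist}(q,Z)>\operatorname{dist}(q,\Pi)/c$ for all $q$ outside a set of mass $\varepsilon$. If $Q$ is outside that set and the page is fetched, then the page has a point within $c\cdot\mathrm{DMIN}$ of $Q$. Therefore, if all but an expected $\varepsilon'n$ points lie in $\varepsilon$-safe pages,
$$\text{cost}\le\varepsilon+\varepsilon'+B\sigma_c.\tag{2}$$

## 4 Performance Theorem for Convex Regions

We show that above the threshold, the cost is bounded by a power of $\sigma_c$, uniformly in the distribution and the dimension.

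**Theorem 2** *Let $B\ge2$. If $c>\sqrt{2B/(B+1)}$, there are $C,\kappa>0$, depending only on $B$ and $c$, such that every workload has an index with convex regions of cost at most $C\sigma_c^{\kappa}$. If $1<c<\sqrt{2B/(B+1)}$, there is a $c$-stable sequence on which the least cost of such an index tends to 1.*

**Proof** Suppose first that $c>\sqrt{2B/(B+1)}$. Choose $L>2$ with $(L-2)/(L+1)\ge1/c$, and then $\theta>0$ with
$$25L^2\theta\le\min\Big\{\frac1B,\ \frac{B+1}{2B}-\frac1{c^2}\Big\}.$$
Choose $\kappa>0$ with $2\kappa(2+\theta^{-2})<1/2$. Put $\eta=\delta^{2\kappa}=\sigma_c^\kappa$ and $N=\lceil1/\eta\rceil$, and take $G$ and $K$ from Lemmas 3 and 4. By enlarging $C$ we may assume that $\delta$ is small. Then $\delta\le\eta\le\min\{\theta,1/(2B^2)\}$ and $KNG\le\delta^{-1/2}$.

**Part 1:** We show that any set of at least $\delta^{-3/2}$ points contains a page $\Pi$ such that
$$\operatorname{dist}(q,\operatorname{conv}\Pi)\ge\frac1c\min\{D(q),\operatorname{dist}(q,\Pi)\}\tag{3}$$
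for all $q$ outside a set of mass $O(\eta)$.

The closed ball of radius $D(x)$ around each given point $x$ has mass at least $\delta$. So some point of space lies in at least $\delta^{-1/2}$ of these balls. Make it the origin, keep only the points with $|x|\le D(x)$, and sort them by norm.

*Case 1: Among some $K$ consecutive points, the largest norm $r$ is at most $L$ times the smallest.*

Each of these points has $r\le LD(x)$. Apply Lemma 4 to them, and let $o$ be the mean of $T$. Draw $\Pi=\{X_1,\dots,X_B\}$ from $T$ and $q$ from $\mu$, all independently. Put $w_i=X_i-o$ and $v=q-o$, so that $|w_i|\le2r$. By Lemma 4, inequality (1) and Lemma 2, except with probability $O(\eta)$ we have, for all $i\ne j$,
$$|\langle w_i,w_j\rangle|\le6\theta r^2,\qquad|\langle v,w_i\rangle|\le3\theta r|v|,$$
$$|q-X_i|\ge D(X_i),\qquad|v|^2\ge\tfrac{1-\theta}2D(q)^2 .$$
Let $d=\operatorname{dist}(q,\Pi)$. Then $r\le Ld$ and $|v|\le(1+2L)d$.

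Take $z=\sum\lambda_iX_i$ in the hull, and let $\Lambda=\sum\lambda_i^2\ge1/B$. Expanding gives
$$|q-z|^2=(1-\Lambda)|v|^2+\sum_i\lambda_i^2|v-w_i|^2-2\sum_i(\lambda_i-\lambda_i^2)\langle v,w_i\rangle+\sum_{i\ne j}\lambda_i\lambda_j\langle w_i,w_j\rangle .$$
The last two terms total at most $6\theta r|v|+6\theta r^2\le24L^2\theta d^2$ in absolute value. Hence
$$|q-z|^2\ge(1-\Lambda)\tfrac{1-\theta}2D(q)^2+(\Lambda-24L^2\theta)d^2\ge\Big(\frac{1+\Lambda}2-25L^2\theta\Big)\min\{D(q),d\}^2 .$$
This gives (3). The remark after Lemma 4 supplies a fixed page.

*Case 2: There are no such $K$ points.*

Taking every $K$-th point gives $NG$ nonzero points, each more than $L$ times as long as the one before. Cut them into $N$ consecutive blocks of $G$. Give each block the interval from its least norm divided by $L$ to its greatest norm multiplied by $L$. No number lies in three of these intervals. So for some block, the points $q$ with $|q|$ in its interval have mass at most $2\eta$.

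Choose $\Pi=\{x_1,\dots,x_B\}$ in that block by Lemma 3, and let $a$ and $a'$ be its least and greatest norms. If $|q|>La'$, then
$$\frac{\operatorname{dist}(q,\operatorname{conv}\Pi)}{\operatorname{dist}(q,\Pi)}\ge\frac{|q|-a'}{|q|+a'}\ge\frac{L-1}{L+1}.$$
Suppose instead that $|q|<a/L$. By Cauchy–Schwarz, every $z=\sum\lambda_ix_i$ in the hull has
$$|z|^2\ge(1-\theta B)\sum\lambda_i^2|x_i|^2\ge\frac{1-\theta B}{\sum|x_i|^{-2}}\ge(1-L^{-2})^2a^2 .$$
So $\operatorname{dist}(q,\operatorname{conv}\Pi)\ge(1-2/L)a$, while $\operatorname{dist}(q,\Pi)\le(1+1/L)a$. In both situations (3) holds.

**Part 2:** Remove such pages from the data until fewer than $\delta^{-3/2}$ points remain, and page the rest arbitrarily. Since $n\ge1/\sigma_c=\delta^{-2}$, the rest is a fraction at most $\delta^{1/2}$. Use convex hulls as regions.

If a page from Part 1 is fetched, then one of three things happens: (3) fails at $Q$, or $c\cdot\mathrm{DMIN}\ge D(Q)$, or the page has a point closer to $Q$ than $D(Q)$. These contribute at most $O(\eta)$, $\delta$ and $B\delta$ to the cost, by Part 1, Lemma 1 and (1). The total cost is $O(\eta)=O(\sigma_c^\kappa)$.

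**Part 3:** Now let $1<c<\sqrt{2B/(B+1)}$, and choose $s>0$ with $1/B<s^2<2/c^2-1$. To sample a point, take a uniformly random standard basis vector of $\mathbb R^{n^3}$, and multiply it by $s$ with probability $n^{-1/2}$.

With probability tending to 1, the $n+1$ points use different coordinates, $Q$ is unscaled, and the number of scaled data points is positive and $o(n)$. Then $\mathrm{DMIN}^2=1+s^2$, and all unscaled data points are at distance $\sqrt2>c\cdot\mathrm{DMIN}$ from $Q$. So the sequence is $c$-stable.

The centroid of any $B$ unscaled points is at squared distance $1+1/B<\mathrm{DMIN}^2$ from $Q$. Hence all but $o(n)$ points are fetched. ■

## 5 Performance Theorem for Balls

A convex hull takes as much space to describe as its page. We show that constant contrast still suffices when each page is described by a single ball, which need not be its smallest enclosing ball.

The first lemma is a distribution-free relative of the stochastic separation theorems of Gorban and Tyukin [13]. Its proof is a perceptron argument [14].

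**Lemma 6** *Fix $0<\gamma<1/\sqrt2$, $M\ge1$ and $\eta>0$. If $\delta$ is small enough in terms of these, then for every $\mu$ and all $x$ outside a set of mass $\eta$, there is a unit vector $u$ with*
$$\mu\{y:|x-y|\le MD(x),\ \langle u,x-y\rangle<\gamma D(x)\}\le\eta .$$

**Proof** Choose $\theta>0$ with $\gamma'=\gamma+2\theta<1/\sqrt2$, and an integer $j>M^2/(2\theta^2)$. Let $Y_1,\dots,Y_j$ be independent samples of $\mu$, with average $\bar Y$.

Suppose $x$ has no such $u$. Then $D(x)>0$, and we put $S_i=\sum_{l\le i}(x-Y_l)/D(x)$. At step $i$ apply the supposition to the direction of $S_{i-1}$, or to any direction if $S_{i-1}=0$. With probability at least $\eta^j$ we get, for all $i\le j$,
$$|S_i|^2\le|S_{i-1}|^2+2\gamma|S_{i-1}|+M^2 .$$
We have $t^2+2\gamma t+M^2\le(t+\gamma+\theta)^2$ for $t\ge M^2/(2\theta)$. So induction gives $|S_i|\le(\gamma+\theta)i+M^2/(2\theta)$, and hence
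$$P[\,|x-\bar Y|<\gamma'D(x)\,]\ge\eta^j .$$
By Lemma 2, the $\mu$-average of the left side over all $x$ is at most $\delta/(1-2\gamma'^2)$. Markov's inequality finishes the proof. ■

The second lemma turns separation of the individual points into one ball for the whole page.

**Lemma 7** *Let $c>1$, $\beta=1-c^{-2}$ and $0\le\rho<\beta A$. Let $\Pi=\{x_1,\dots,x_B\}$, and suppose every probability distribution on $\Pi$ has $\mathbf E|X-\mathbf EX|^2\le\rho^2$. Let $V$ be a nonempty compact convex set at distance at least $A$ from each $x_i$. Then some ball $Z\supseteq\Pi$ of radius at most $\operatorname{diam}\Pi+c^2A$ satisfies $\operatorname{dist}(q,Z)>\operatorname{dist}(q,\Pi)/c$ for all $q\in V$.*

**Proof** Let $o$ range over the points within $c^2A$ of $\operatorname{conv}\Pi$. Let $\nu$ and $\lambda$ range over the probability measures on $V$ and on $\Pi$. Define
$$F(o;\nu,\lambda)=\int\big(|q-o|^2-\operatorname{dist}(q,\Pi)^2\big)\,d\nu(q)-\frac1\beta\sum_i\lambda_i|x_i-o|^2 .$$
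This function is continuous, affine in $(\nu,\lambda)$, and concave in $o$ because $\beta<1$. Both domains are compact and convex.

Fix $\nu$ and $\lambda$, with means $v$ and $z$. Let $s^2=\sum\lambda_i|x_i-z|^2$ and $h=\sqrt{A^2-s^2}>0$. Since $v\in V$,
$$|z-v|^2=\sum\lambda_i|x_i-v|^2-s^2\ge h^2 .$$
Take $o=z+t(z-v)/|z-v|$ with $t=(c^2-1)h$. Using $\operatorname{dist}(q,\Pi)^2\le|q-z|^2+s^2$, we get
$$F\ge2th+t^2-s^2-\frac{t^2+s^2}\beta=(c^2-1)\Big(A^2-\frac{s^2}{\beta^2}\Big)\ge(c^2-1)\Big(A^2-\frac{\rho^2}{\beta^2}\Big)>0 .$$

By the minimax theorem [15], a single $o$ makes $F$ positive for all $\nu$ and $\lambda$. Let $R=\max_i|x_i-o|$. Taking point masses gives, for all $q\in V$,
$$|q-o|^2>\operatorname{dist}(q,\Pi)^2+R^2/\beta\ge\big(\operatorname{dist}(q,\Pi)/c+R\big)^2 .$$
The last step is Cauchy–Schwarz with $c^{-2}+\beta=1$. The ball of radius $R$ around $o$ is as required. ■

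**Theorem 3** *Let $B\ge2$, and let $c_B>1$ solve $c_B-1/c_B=\sqrt{2-2/B}$. If $c>c_B$, every $c$-stable sequence has indexes with ball regions whose cost tends to 0. If $1<c<c_B$, there is a $c$-stable sequence on which the least cost of such an index tends to 1.*

**Proof** Write $b=\sqrt{1-1/B}$.

**Part 1:** The condition $c>c_B$ says that $b<\beta c/\sqrt2$, where $\beta=1-c^{-2}$. So we can choose $1<c'<c$, $\gamma<1/\sqrt2$ and $\theta>0$ with $b\sqrt{1+\theta}<\beta\gamma c'$. Let $M=2(2+c^3)/(1-1/c)$, and fix $\eta>0$.

Form the groups of Lemma 5, and discard the points that are exceptional in Lemma 6. Consider a group of radius $r$. Apply Lemma 3 with the center of its ball as origin. Any $G$ of its points include a page $\Pi$ with $|x_i-x_j|^2\le2(1+\theta)r^2$ for all $i,j$. The variance of any distribution $\lambda$ on this page is
$$\tfrac12\sum_{i\ne j}\lambda_i\lambda_j|x_i-x_j|^2\le(1+\theta)b^2r^2 .$$

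Let $u_i$ be the vector that Lemma 6 gives for $x_i$, and put
$$V=\{q:\ |x_i-q|\le Mr\text{ and }\langle u_i,x_i-q\rangle\ge\gamma D(x_i)\text{ for all }i\}.$$
This compact convex set is at distance at least $A=\gamma c'r$ from every $x_i$. Lemma 7 gives a ball $Z$ of radius at most $(2+c^3)r$. If $V$ is empty, use the ball of the group.

The inequality $\operatorname{dist}(q,Z)>\operatorname{dist}(q,\Pi)/c$ holds on $V$. It also holds if some $|q-x_i|>Mr$, because then
$$\operatorname{dist}(q,Z)\ge|q-x_i|-2(2+c^3)r>|q-x_i|/c .$$
Since $r\le D(x_i)$, the remaining points $q$ have mass at most $B\eta$. So the page is $B\eta$-safe.

Remove such pages until each of the $o(n)$ groups has fewer than $G$ points. By (2), the cost is at most $(B+1)\eta+o(1)$. Letting $\eta\to0$ slowly proves the first claim.

**Part 2:** Let $c<c_B$. Since $c_B\ge c_2>\sqrt2$, we can choose $A>1$ with $c<\sqrt2A<c_B$. Then $2A^2-2Ab<1$. Put $a=\sqrt{A^2-1}$, and take orthonormal vectors $f_1,\dots,f_{\lceil\sqrt n\rceil},e_1,\dots,e_{n^3}$. To sample a point, choose $J$ and $I$ independently and uniformly. Output the *hub* $af_J$ with probability $n^{-1/4}$, and otherwise the *leaf* $af_J+e_I$.

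With probability tending to 1, all indices $I$ are different, $Q$ is a leaf, and its hub is a data point. Then $\mathrm{DMIN}=1$. All but an expected $o(n)$ data points are leaves of other hubs, at distance $\sqrt2A>c$ from $Q$. So the sequence is $c$-stable.

Suppose a ball with center $o$ and radius $R$ contains $B$ leaves with different indices $I$. Their centroid has norm at most $h=\sqrt{a^2+1/B}=\sqrt{A^2-b^2}$. Averaging their squared distances to $o$ gives
$$R^2\ge A^2-2h|o|+|o|^2=b^2+(|o|-h)^2 .$$
Let $Q'$ be the component of $Q$ orthogonal to $o$. By the triangle inequality in the plane,
$$|Q'-o|\le\sqrt{A^2+|o|^2}\le R+\sqrt{(A-b)^2+h^2}=R+\sqrt{2A^2-2Ab}.$$
The ball does not depend on $Q$, and $\mathbf E\langle Q,u\rangle^2\le2a^2/\sqrt n+2/n^3$ for every unit $u$. So $|Q-Q'|\to0$ in probability, uniformly in the ball. Every such page is therefore fetched with probability $1-o(1)$, and the cost tends to 1. ■

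With balls, the saving survives when the work on the regions is charged as well.

**Corollary 1** *For every $c$-stable sequence with $c\ge(\sqrt2+\sqrt6)/2$, there are indexes with $o(n)$ balls that always find the nearest neighbor and use an expected $o(n)$ distance computations in total.*

**Proof** Here $c>c_B$ for every $B$. So we can let $B\to\infty$ slowly enough that the cost still tends to 0. A query computes one distance per ball and one per fetched point. ■

## 6 Performance Theorem for Boxes

We show that for axis-parallel boxes, the regions used by R-trees, no fixed contrast suffices for all page sizes.

**Theorem 4** *The threshold for axis-parallel boxes is $(1+o(1))\sqrt{B/\ln B}$ as $B\to\infty$.*

**Proof**

**Part 1:** Fix $\varepsilon>0$, and let $c^2=(1+\varepsilon)B/\ln B$. Choose $0<\tau<1$ with $\tau^4(1+\varepsilon)>1$, and put $\omega=1/(\tau^4c^2)$. Then $(1-\omega)^B=B^{-1/(\tau^4(1+\varepsilon))+o(1)}$. So for all large $B$ we have $2\le\tau c+1<c$ and
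$$\tfrac12(1-\tau)^2(1-\omega)^B>4/c^2.\tag{4}$$

Fix such a $B$ and a $c$-stable sequence, and apply Lemma 5 with $c'=\tau c+1$. Consider a group of radius $r$, with the center of its ball as origin. By (1), all $q$ outside a set of mass $\delta$ have $|q|\ge\tau cr$. We consider only such $q$.

On $\{1,\dots,k\}\times\mathbb R$, give each line the measure $2|t|\,dt$. Let $\Phi_x$ be the indicator of the pairs $(i,t)$ with $t$ between $0$ and the $i$-th coordinate of $x$. Its $L^2$ norm is $|x|$. The function $W=\Phi_{\tau q}-\Phi_{\tau^2q}$ is also an indicator, and
$$\int W=\tau^2(1-\tau^2)|q|^2,\qquad\int W\Phi_x\le(1-\tau^2)|x|^2.\tag{5}$$
To check the inequality, take a coordinate with, say, $q_i>0$. The overlap there is either empty or has measure $t^2-\tau^4q_i^2\le(1-\tau^2)t^2$, where $t=\min(x_i,\tau q_i)>0$.

Apply Lemma 4 to the functions $\Phi_x$ of any $K$ points of the group, with $\theta$ chosen below and $\eta$ small. Let $g$ be the mean of $T$, so that $0\le g\le1$. By (5), $\int Wg\le\omega\int W$. Jensen's inequality gives
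$$\int W(1-g)^B\ge(1-\omega)^B\int W .$$
Draw a page $X_1,\dots,X_B$ from $T$. Then
$$\int W\prod_j(1-\Phi_{X_j})-\int W(1-g)^B=\sum_j\langle f_j,\,g-\Phi_{X_j}\rangle,$$
where $f_j=W(1-g)^{B-j}\prod_{l<j}(1-\Phi_{X_l})$.

Each $f_j$ is independent of $X_j$ and has norm at most $\|W\|$. So, except with probability $B\eta$, the sum is at most $3B\theta r\|W\|$ in absolute value. Also $r\le\|W\|/(\tau^2c\sqrt{1-\tau^2})$. For $\theta$ small in terms of $B$, $c$ and $\tau$, we conclude that
$$\int W\prod_j(1-\Phi_{X_j})\ge\tfrac12(1-\omega)^B\int W .$$

Let $U$ be the set of coordinates contributing to the left side. Then $\sum_{i\in U}q_i^2\ge\frac12(1-\omega)^B|q|^2$. In a coordinate $i\in U$, every point $x$ of the page has $x_i/q_i<\tau$. So the bounding box $Z$ of the page misses $q$ by at least $(1-\tau)|q_i|$ in that coordinate. By (4),
$$\operatorname{dist}(q,Z)>2|q|/c\ge\operatorname{dist}(q,\Pi)/c .$$
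Thus any $K$ points of a group contain a $2(\delta+B\eta)$-safe page. Removing such pages and using (2) gives cost at most $2B\eta+o(1)$. Now let $\eta\to0$ slowly.

**Part 2:** Fix $0<s<1/6$, and this time let $\omega=(1+3s)\ln B/B$. Since $(1+3s)(1-2s)>1$, for all large $B$ we have $\omega\le1/2$ and
$$8(1-\omega)^{(1-2s)B}<s^2\omega(1-\omega).\tag{6}$$
Fix such a $B$. Let $k\ge n$ be a power of two, and take $\lceil\sqrt n\rceil$ orthogonal vectors in $\{\pm1\}^k$ as hubs. Sample a point as follows:

- Choose a hub uniformly.
- With probability $1-n^{-1/4}$, make it a *leaf* by multiplying each coordinate, independently with probability $\omega$, by $-s$.
- With probability $s$, multiply the whole vector by $s$ and call it *small*. Otherwise call it *large*.

Divide all squared distances by $k$. Given the hubs and the types of the points, their coordinates are independent and bounded. By Hoeffding's inequality and a union bound over $O(n^B)$ events, the estimates below hold simultaneously, up to $o(1)$, with probability tending to 1.

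Let $Q$ be a leaf of scale $a\in\{1,s\}$. Its hub at that scale is in the data, at squared distance $a^2\omega(1+s)^2$. Leaves of other hubs are at squared distance at least $a^2(1-\omega)$. So the sequence is $c$-stable whenever
$$1<c^2<\frac{1-\omega}{(1+3s)(1+s)^2}\cdot\frac B{\ln B}.$$

Now let $Q$ be a small leaf, which has probability $s-o(1)$. Given its hub, each of its coordinates has variance at least $s^2\omega(1-\omega)$. So $\mathrm{DMIN}^2\ge s^2\omega(1-\omega)$.

Consider a page with at least $(1-2s)B$ large leaves. In a coordinate where these take both signs, the box covers $[-s,s]$ and hence the coordinate of $Q$. The other coordinates form a fraction at most $2(1-\omega)^{(1-2s)B}$, and in each of them the box misses $Q$ by at most 2. By (6), the page is fetched.

Only $(s+o(1))n$ points are not large leaves. So a fraction at least $1/2-o(1)$ of the pages are of this kind, and every box index has cost at least $s/2-o(1)$. Since $s$ and $\varepsilon$ can be arbitrarily small, the theorem follows. ■

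## 7 Performance Theorem for $\ell_p$ Metrics

We now measure all distances in $\ell_p$. In the limit of large pages, the Euclidean metric needs the least contrast.

**Theorem 5** *Let $1\le p<\infty$ and $\Gamma=2^{\max(1/p,\,1-1/p)}$. The threshold for convex regions in $\ell_p$ is at most $\Gamma$ for every $B$, and it tends to $\Gamma$ as $B\to\infty$.*

**Proof**

**Part 1:** For bounded, independent, identically distributed $X,X'$ and any point $z$,
$$\mathbf E\|X-X'\|^p\le\Gamma^p\,\mathbf E\|X-z\|^p.\tag{7}$$
This known inequality (see [16]) follows by applying the Riesz–Thorin theorem in each coordinate. Indeed, the map $f\mapsto f(s)-f(t)$ has norm at most $2$, $\sqrt2$ and $2$ on $L_1$, $L_2$ and $L_\infty$.

Lemmas 1 and 5 hold in any norm. Using (7), Lemma 2 holds for $\gamma<1/\Gamma$, with the bound $\delta/(1-\gamma^p\Gamma^p)$.

Let $\Gamma<c'<c$, and cut each group of Lemma 5 into pages arbitrarily. This leaves over an expected $o(n)$ points. Consider a page $\Pi$ from a group of radius $r$. Apply (7) and Jensen's inequality to any distribution on $\Pi$. They show that its mean is within $\Gamma r$ of some point of $\Pi$. By (1), all $q$ outside mass $B\delta$ therefore have
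$$\Delta=\operatorname{dist}(q,\operatorname{conv}\Pi)\ge(c'-\Gamma)r .$$
The hull has a $\theta r$-net whose size depends only on $B$ and $\theta$. Apply Lemma 2 with $\gamma=1/c'$ at each net point. Outside mass $O(\delta)$ we get
$$D(q)/c'\le\Delta+\theta r\le\big(1+\theta/(c'-\Gamma)\big)\Delta .$$
For small $\theta$ this gives $\Delta\ge D(q)/c$. By Lemma 1, the cost tends to 0.

**Part 2:** Let $1<c<\Gamma$. There is a bounded symmetric real random variable $\xi$, with independent copy $\xi'$, such that $\|\xi\|_p=1$ and $\|\xi-\xi'\|_p>c$. For $p\ge2$ take a random sign. For $p<2$ take a normalized random sign that is replaced by 0 with probability close to 1.

Choose $0<s<1$ with $c(1+s)<\|\xi-\xi'\|_p$. Then $1<\|\xi-s\xi'\|_p\le1+s$. The first inequality is Jensen's. It is strict by strict convexity when $p>1$, and because $P[\xi=0\ne\xi']>0$ when $p=1$. By the law of large numbers, for all large $B$,
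$$\Big\|\xi-\frac{\xi_1+\dots+\xi_B}B\Big\|_p<\|\xi-s\xi'\|_p,$$
where the $\xi_i$ are further independent copies.

Sample a point of $\mathbb R^n$ with independent coordinates distributed as $\xi$, and multiply it by $s$ with probability $n^{-1/2}$. Divide distances by $n^{1/p}$. By Hoeffding's inequality and a union bound, the distances from $Q$ to all data points and to all centroids of $B$ unscaled points converge uniformly, in probability, to the norms above. As in Part 3 of the proof of Theorem 2, the sequence is $c$-stable and every full page of unscaled points is fetched. So the cost tends to 1. ■

## References

[1] Shaft, U., Goldstein, J., Beyer, K.: Nearest Neighbors Query Performance for Unstable Distributions. Technical Report 1388, Univ. of Wisconsin-Madison, October 1998

[2] Beyer, K., Goldstein, J., Ramakrishnan, R., Shaft, U.: When Is "Nearest Neighbor" Meaningful? ICDT, 1999

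[3] Shaft, U., Ramakrishnan, R.: Theory of Nearest Neighbors Indexability. ACM Trans. Database Syst. 31, 2006

[4] Pestov, V.: Indexability, Concentration, and VC Theory. J. Discrete Algorithms 13, 2012; arXiv:1008.5105

[5] Bazzani, M., Dasgupta, S.: Performance Bounds for Nearest Neighbor Search with k-d Trees. arXiv:2605.11313, 2026

[6] Durrant, R., Kabán, A.: When Is "Nearest Neighbour" Meaningful: A Converse Theorem and Implications. J. Complexity 25, 2009

[7] Bennett, K., Fayyad, U., Geiger, D.: Density-Based Indexing for Approximate Nearest-Neighbor Queries. KDD, 1999

[8] Beygelzimer, A., Kakade, S., Langford, J.: Cover Trees for Nearest Neighbor. ICML, 2006

[9] Goldstein, J., Ramakrishnan, R.: Contrast Plots and P-Sphere Trees: Space vs. Time in Nearest Neighbour Searches. VLDB, 2000

[10] Dasgupta, S., Sinha, K.: Randomized Partition Trees for Exact Nearest Neighbor Search. COLT, 2013; arXiv:1302.1948

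[11] Hjaltason, G., Samet, H.: Distance Browsing in Spatial Databases. ACM Trans. Database Syst. 24, 1999

[12] Andoni, A., Razenshteyn, I.: Optimal Data-Dependent Hashing for Approximate Near Neighbors. STOC, 2015

[13] Gorban, A., Tyukin, I.: Stochastic Separation Theorems. Neural Networks 94, 2017; arXiv:1703.01203

[14] Novikoff, A.: On Convergence Proofs on Perceptrons. Symposium on the Mathematical Theory of Automata, 1962

[15] Sion, M.: On General Minimax Theorems. Pacific J. Math. 8, 1958

[16] Williams, L., Wells, J.: $L^p$ Inequalities. J. Math. Anal. Appl. 64, 1978
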